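# A universal law for the likelihood ratio test of genetic variance components in nonlinear mixed effects models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the individuals of a nonlinear mixed effects model are related, the likelihood in general no longer factorizes. We study the likelihood ratio test of the hypothesis that the genetic covariance matrix of the random effects is zero. We assume a compact parameter space, a positive definite non-genetic covariance, nonsingular individual Fisher information, and identifiability for individuals and for pairs. The relationship matrices $K$ may be any correlation matrices with $\|K-I\|_F\to\infty$. We prove that the statistic is asymptotically distributed as in the Gaussian linear mixed model with the same $K$, under the null hypothesis and under local alternatives. Its null law therefore depends only on $K$ and on the number of tested effects. If $K-I$ has no dominant eigenvalue, this law is a chi-bar-square distribution whose weights involve no Fisher information. In that case a statistic computed from the null fit is equivalent to the likelihood ratio, and it gives a permutation test that is valid at every sample size and has the same local power.

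**Keywords.** Chi-bar-square distribution, likelihood ratio test, nonlinear mixed effects models, relationship matrix, universality, variance components

## 1 Introduction

Nonlinear mixed effects models describe each individual of a population by a few mechanistic parameters. In genetics one wants to know whether these parameters depend on the genotype. This is a test on variance components, but the individuals are related and their random effects are correlated.

For independent individuals, the theory of such tests rests on Chernoff (1954) and Self and Liang (1987). Stram and Lee (1994) applied it to linear mixed models. Baey, Cournède and Kuhn (2017) treated general subsets of variances in nonlinear models and obtained a chi-bar-square limit. They stressed that its form is the same for linear and nonlinear models, although its weights generally depend on the Fisher information. Their discussion points to applications in genetics, and it leaves open the computation of the statistic and of the information in high dimension, the power, and finite sample calibration. Later work deals with singular information and rank constraints (Guédon, Baey and Kuhn, 2023; Ekvall et al., 2026; Concordet, 2026).

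For dependent individuals, the linear model is much better understood than the others. Crainiceanu and Ruppert (2004) derived the exact null law for one variance component and showed that it can stay far from a chi-bar-square distribution. Shedden and Ekvall (2026) give score-based intervals in linear models. In generalized linear models, score tests are available (Lin, 1997; Commenges and Jacqmin-Gadda, 1997), and Chen, Xiao and Staicu (2019) proposed to calibrate a test through a working linear model. The actual likelihood is harder to analyse: even consistency of its maximizer requires special arguments (Jiang, 2013; Ekvall and Jones, 2020). We know of no result on the law of the likelihood ratio for a nonlinear response and an arbitrary relationship matrix.

We show that this law is asymptotically that of the linear model. The relationship matrix needs no sparsity, block structure or spectral condition, and the response function needs no smoothness. The result concerns the global maximum of the likelihood, and consistency is proved rather than assumed. It requires the identifiability conditions of Section 3 and a positive definite non-genetic covariance.

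Three ideas come from elsewhere. The observed likelihood ratio is treated as a conditional expectation of the latent one, as in Le Cam and Yang (1988). Distant parameters are excluded by tests and coverings, as in Le Cam (1973). That an observation channel should matter only through its Fisher information is known in low-rank matrix estimation (Lesieur, Krzakala and Zdeborová, 2015). The main new step is a localization of the likelihood that is uniform over all relationship matrices.

Section 2 describes the model and Section 3 states the results. Section 4 concerns computation and calibration, and Section 5 discusses the limits of the results. The proofs are in the Appendix.

## 2 Nonlinear mixed effects model

### 2.1 Description

For $1\le i\le N$ we observe
$$
y_i=g(\varphi_i)+\varepsilon_i,\qquad \varphi_i=\beta+a_i+e_i ,
$$
where $g:\mathbb R^p\to\mathbb R^J$ is a known measurable function. The vectors $e_i\sim\mathcal N(0,\Gamma)$ and $\varepsilon_i\sim\mathcal N(0,\Sigma)$ are independent. The genetic effects $(a_i)$ are independent of them, centered and jointly Gaussian, with
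$$
\operatorname{Cov}(a_i,a_j)=K_{ij}\Lambda .
$$
The relationship matrix $K=K_N$ is known. Only the first $r$ coordinates of $a_i$ may be nonzero. Thus $\Lambda$ is an unstructured $r\times r$ covariance matrix, which we pad with zeros when needed.

The matrix $\Gamma$ is unstructured, and $\Sigma$ lies in a given linear space, for example the multiples of the identity. The parameter $\theta=(\beta,\Gamma,\Sigma,\Lambda)$ ranges over
$$
\Theta=\Theta_1\times\{\Lambda\succeq0:\ |\Lambda|\le\bar\lambda\},
$$
where $\bar\lambda>0$ and $\Theta_1$ is a compact set on which $\Gamma$ and $\Sigma$ are positive definite. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and
$$
A=K-I,\qquad s=s_N=|A| .
$$

The diagonal of $K$ will be equal to one. The law of a single $y_i$ then depends only on $\eta=(\beta,\Gamma+\Lambda,\Sigma)$, and we denote it by $P_\eta$.

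### 2.2 Examples

**Growth curves.** The logistic model used by Baey et al. (2017) is
$$
g_j(\varphi)=\frac{\varphi_1}{1+\exp\{-(x_j-\varphi_2)/\varphi_3\}},\qquad 1\le j\le J. \tag{1}
$$

**Relationship matrices.** For families of bounded size, $\|A\|$ is bounded. For many plants from a fixed number of unrelated genotypes, $K$ consists of a few blocks of ones, and a few eigenvalues dominate. Marker-based matrices in structured populations can combine both features. Spatial kernels can have infinitely many non-negligible eigenvalues. All these situations are allowed.

## 3 Variance components testing

### 3.1 Description of the testing procedure

We test $H_0:\Lambda=0$ against $H_1:\Lambda\succeq0$. If $L(\theta)$ is the likelihood of $(y_1,\dots,y_N)$, the statistic is
$$
LRT_N=2\log\frac{\sup_{\theta\in\Theta}L(\theta)}{\sup_{\theta\in\Theta,\ \Lambda=0}L(\theta)} .
$$
In general, $L(\theta)$ is an integral over $\mathbb R^{Np}$.

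### 3.2 Asymptotic properties of the likelihood ratio test

Let $\eta^*=(\beta^*,\Gamma^*,\Sigma^*)$ be an interior point of $\Theta_1$.

**Conditions 1.**

1. $K_N$ is positive semi-definite with unit diagonal.
2. $s_N\to\infty$.

**Conditions 2.**

1. The Fisher information $\mathcal J$ of the family $(P_\eta)$ at $\eta^*$ is nonsingular.
2. If $P_{\eta_n}\to P_{\eta^*}$ weakly, then $\eta_n\to\eta^*$. Here the $\beta_n$ are arbitrary in $\mathbb R^p$ and the covariances come from $\Theta$.
3. Let $(\varphi_1,\varphi_2)$ be a nondegenerate Gaussian pair with marginals $\mathcal N(\beta^*,\Gamma^*)$. Suppose that its cross-covariance is a nonzero $r\times r$ matrix, positive or negative semi-definite. Then $y_1$ and $y_2$ are not independent.

**Remark 1.** If $s_N$ stays bounded, the latent Gaussian laws with the same $\eta$ are mutually contiguous, so no consistent test exists. Condition 2.3 says that $\Lambda=0$ is identifiable from related pairs. The information $\mathcal J$ always exists, because the score is a conditional expectation of the latent Gaussian score.

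**Definition 1.** The *reference model* is the linear mixed model
$$
(z_1,\dots,z_N)\sim\mathcal N(\mathbf 1\otimes b,\ I\otimes\Gamma'+K\otimes\Lambda'),\qquad z_i\in\mathbb R^r .
$$
Its parameter space is any fixed compact set of the form used above, with $(b,\Gamma')=(0,I_r)$ interior. For $H\succeq0$, let $\mathcal L_{K,H}$ be the law of its likelihood ratio statistic for $\Lambda'=0$ when $b=0$, $\Gamma'=I_r-H/s$ and $\Lambda'=H/s$.

Let $\mathcal I$ be the block of $\mathcal J$ corresponding to $\beta_1,\dots,\beta_r$. Write $\mathcal I=U^tU$ with $U$ upper triangular. For a fixed $\Lambda_0\succeq0$, put
$$
\theta_N=(\beta^*,\ \Gamma^*-\Lambda_0/s_N,\ \Sigma^*,\ \Lambda_0/s_N),\qquad H=U\Lambda_0U^t. \tag{2}
$$
The choice $\Lambda_0=0$ is the null hypothesis. The other choices are local alternatives with the same total variance.

**Theorem 1.** *Assume Conditions 1 and 2. Then, for every bounded Lipschitz function $f$,*
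$$
\mathbb E_{\theta_N}f(LRT_N)-\int f\,d\mathcal L_{K_N,H}\longrightarrow0 .
$$
*Moreover, under $\theta_N$ the maximum likelihood estimators satisfy $\hat\Lambda=O_P(1/s_N)$ and $\hat\eta-\eta^*=O_P(N^{-1/2})$.*

The null law $\mathcal L_{K,0}$ does not involve $g$, the observation times or $\eta^*$. Under the alternatives, the nonlinear model enters only through $H$. For $p=r=1$, the quantity $H/s$ is the heritability $\Lambda/\Gamma^*$ multiplied by the reliability $\operatorname{Var}(\mathbb E[\varphi_i\mid y_i])/\Gamma^*$.

We sketch the proof. We first construct tests between the null law and a general latent Gaussian law. They weaken when the latent covariance has large eigenvalues, so we condition on the genetic effects along a small number of leading eigenvectors of $K$. Either the remaining covariance is then detected, or the conditioned effects must be close to zero, which has small probability. This confines the maximization to a local set. On that set, an invariance principle replaces the individual scores by Gaussian vectors.

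The law need not be chi-bar-square. Take $r=1$ and a fixed number $n\ge2$ of unrelated genotypes, equally replicated. Theorem 1 transfers the one-way limit of Crainiceanu and Ruppert (2004),
$$
\{\chi^2_{n-1}-n-n\log(\chi^2_{n-1}/n)\}\,\mathbb 1\{\chi^2_{n-1}>n\},
$$
to every model satisfying Conditions 2.

When no eigenvalue dominates, the limit is explicit. Let $G$ be a standard Gaussian element of the space of symmetric $r\times r$ matrices with the Frobenius norm. Write $M_+$ for the positive part of a symmetric matrix $M$.

**Corollary 1.** *Assume Conditions 1 and 2, and $\|A\|=o(s_N)$. Under $\theta_N$,*
$$
LRT_N\xrightarrow{d}\big|(G+H/\sqrt2)_+\big|^2 .
$$

Under $H_0$ this is the chi-bar-square law of the positive semi-definite cone in the Frobenius metric, whose weights depend only on $r$ (Kuriki, 1993). They are $(\frac12,\frac12)$ for $r=1$. For $r=2$ they are $(\frac12-\frac{\sqrt2}4,\frac{\sqrt2}4,\frac{\sqrt2}4,\frac12-\frac{\sqrt2}4)$, on $0$ to $3$ degrees of freedom.

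Conditions 2 can be checked without integration.

**Proposition 1.** *Let $\Sigma=\sigma^2I$ and $J>p$. Suppose that $g$ is smooth on an open set $\mathcal U$ of full measure, and that $g(\mathcal U)$ is not dense in $\mathbb R^J$. Suppose also that $\psi\circ g=\mathrm{id}$ on $\mathcal U$, for a smooth map $\psi$ defined on an open set containing $g(\mathcal U)$. Then Conditions 2 hold. In particular, they hold for model (1) with $\Sigma=\sigma^2I$ and $J\ge4$ distinct times.*

## 4 Practical implementation

### 4.1 Computation of the statistic

For any $K$, the law $\mathcal L_{K,0}$ can be simulated from the reference model alone. When $\|A\|=o(s_N)$, the high-dimensional integral in $LRT_N$ can be avoided as well.

Fit the null model, in which the individuals are independent, by a maximum likelihood estimator that is symmetric in the data. Let $\hat S_i$ be the first $r$ coordinates of $\hat\Gamma^{-1}(\hat{\mathbb E}[\varphi_i\mid y_i]-\hat\beta)$. Center and whiten these vectors by their empirical mean and covariance, using a pseudo-inverse if necessary, to obtain $\hat Z_i$. Set
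$$
\hat G=\frac1{\sqrt2\,s}\sum_{i\ne j}K_{ij}\hat Z_i\hat Z_j^t,\qquad T_N=|\hat G_+|^2 .
$$
The matrix $\hat G$ is a multivariate score statistic of the type studied by Commenges and Jacqmin-Gadda (1997).

### 4.2 Calibration by permutation

Recompute $T_N$ after permuting the rows and columns of $K$ by the same permutation. Reject $H_0$ when the proportion of permutations giving a value at least $T_N$ is at most $\alpha$. No refitting is needed.

**Proposition 2.** *This test has level at most $\alpha$ for every $N$ and every $K\ne I$. Under the assumptions of Corollary 1, $LRT_N-T_N\to0$ in probability under $\theta_N$. If moreover $\alpha<1/2$, the permutation test has the same limiting power as the likelihood ratio test calibrated by Corollary 1.*

## 5 Discussion

For an unstructured genetic covariance, the null law of the test is asymptotically independent of the response model. The correlation structure still matters, as it does in Baey et al. (2017). If $\Lambda$ were constrained to be diagonal, the cone of matrices $U\Lambda U^t$ would depend on $\mathcal I$.

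Two cases are not covered. The first is a singular non-genetic covariance $\Gamma^*$, since the proofs use the density of the latent vector. The second is a test of some genetic variances while others remain fixed and positive. The null law is then not contiguous to a product law. We also give no rate of convergence and report no simulations.

## 6 Appendix

Put $X_i=(\varphi_i,\varepsilon_i)\in\mathbb R^D$, so that $y_i=\Phi(X_i)$ for a fixed measurable map $\Phi$. We identify $\eta$ with $(m,\Omega)$, where $m=(\beta,0)$ and $\Omega=\operatorname{diag}(\Gamma+\Lambda,\Sigma)$. Then $X=(X_i)$ is Gaussian, with mean $\mathbf 1\otimes m$ and covariance
$$
I\otimes(\Omega-\Lambda)+K\otimes\Lambda=I\otimes\Omega+A\otimes\Lambda\ \succeq\ c_0I
$$
for some $c_0>0$. The proof of Theorem 1 uses only this description and the conditions. It therefore applies to the reference model too, for which $\Phi$ is the identity.

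A star refers to the law with $\eta=\eta^*$ and $\Lambda=0$. For a Gaussian law $Q=\mathcal N(\mu,V)$ of $X$ with density $q$, the observed likelihood ratio is
$$
L(Q)=\mathbb E^*[(q/q^*)(X)\mid y].
$$
We normalize $L(\theta)$ in this way. For an event $E$ depending on $y$ and any family of such laws,
$$
\mathbb E^*\Big[\mathbb 1_E\sup_QL(Q)\Big]\le\int_E\sup_Qq . \tag{3}
$$
We write $h=\sqrt N(\eta-\eta^*)$. The constants $c,C>0$ never depend on $N$ or $K$.

### 6.1 Proof of Theorem 1

#### Small families of Gaussian laws

We give the pairs $(\mu,V)$ the norm $(|\mu|^2+|V|^2)^{1/2}$ and put $\epsilon_0=\min(1,c_0)/4$. In an affine space of such pairs, a *cell* is a cube of diameter $\epsilon_0$.

**Lemma 1.** *Let $Q_0$ have covariance at least $c_0I$, and let $E$ be an event.*

*(a) If $Q$ is within distance $\epsilon_0$ of $Q_0$, then $Q(E)\le CQ_0(E)^{1/2}$.*

*(b) If a cell of dimension $k$ contains $Q_0$, then*
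$$
\int_E\sup_{\rm cell}(q+|\nabla q|)\le C_k\,Q_0(E)^{1/4},
$$
*where the gradient is taken in the coordinates of the cell.*

*Proof.* After whitening by $Q_0$, we have $Q=\mathcal N(\delta,I+B)$ with $|B|\le1/4$ and $|\delta|\le1$. Hence
$$
\int q^2/q_0=\det(I-B^2)^{-1/2}\exp\{\delta^t(I-B)^{-1}\delta\}\le C,
$$
and (a) follows from the Cauchy–Schwarz inequality.

For (b), the supremum of a smooth function on the cube is at most $C_k$ times the sum of the integrals of the absolute values of its derivatives of order at most $k$. Each $\partial^\alpha q/q$ is a polynomial in derivatives of $\log q$. Put $\xi=V^{-1/2}(X-\mu)$. These derivatives are sums of:

- bounded constants, and linear forms in $\xi$ of bounded norm;
- forms $\xi^tB\xi-\operatorname{tr}B$ with $|B|$ bounded;
- quadratic forms in $\xi$ of bounded nuclear norm.

All their moments under $Q$ are bounded. Thus $\int_E|\partial^\alpha q|\le CQ(E)^{1/2}$, and we apply (a). ∎

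#### Tests against a latent Gaussian law

Call $Q=\mathcal N(\mu,V)$ *admissible* if every $\mu_i$ has the form $(\beta_i,0)$ and
$$
V=I\otimes(\Omega-\Lambda)+K'\otimes\Lambda,\qquad 0\preceq K'\preceq K,
$$
with $(\Omega,\Lambda)$ coming from $\Theta$. Define
$$
\Delta(Q)^2=\sum_i\min(1,|\mu_i-m^*|^2)+|V-V^*|^2 .
$$

**Lemma 2.** *Let $Q$ be admissible, with $V\preceq\omega I$ and $\omega\ge1$. There is a test based on $y$ such that*
$$
\mathbb P^*(\text{reject})\le Ce^{-c\Delta(Q)^2/\omega},\qquad Q(\text{accept})\le Ce^{-c\Delta(Q)^2/\omega^2}.
$$

*Proof. Step 1: separating functions.* We construct a bounded function $f$, with values in a Euclidean space, and a number $\delta_0\in(0,1)$ with two properties. First, for $\eta$ as in Condition 2.2,
$$
|P_\eta f-P_{\eta^*}f|\ge c\min(1,|\eta-\eta^*|). \tag{4}
$$
Second, if two individuals under an admissible law have marginal parameters within $\delta_0$ of $\eta^*$, then
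$$
|\operatorname{Cov}_Q(f(y_i),f(y_j))|\ge c|V_{ij}| . \tag{5}
$$
Adding coordinates to $f$ preserves such inequalities.

Start with the score at $\eta^*$, truncated at a high level. By Condition 2.1, the smooth map $\eta\mapsto P_\eta f$ has an invertible derivative at $\eta^*$. This gives (4) on a ball around $\eta^*$. By Condition 2.2, some weak neighborhood of $P_{\eta^*}$ contains no $P_\eta$ with $\eta$ outside that ball. Adding the finitely many bounded continuous functions that define this neighborhood gives (4) everywhere.

Now consider a pair with marginal parameters $\eta_1,\eta_2$ and cross-covariance $\Xi$. Gaussian integration by parts gives
$$
\operatorname{Cov}(f(y_1),f(y_2))=B(\eta_1)\,\Xi\,B(\eta_2)^t+O(|\Xi|^2).
$$
Here $B(\eta)$ is the derivative of $P_\eta f$ in $\beta_1,\dots,\beta_r$, and it has rank $r$ near $\eta^*$. This gives (5) when $|\Xi|\le\delta_1$, for some $\delta_1>0$.

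The pairs with marginals $\eta^*$, semi-definite $\Xi$, $|\Xi|\ge\delta_1$ and joint covariance at least $c_0I$ form a compact set. By Condition 2.3, finitely many further bounded functions make the covariance nonzero on all of it. Continuity and compactness then give (5) for a small enough $\delta_0$.

*Step 2: concentration.* Let $Y=(f(y_i)-P_{\eta^*}f)_{i\le N}$. For every convex 1-Lipschitz function $F$,
$$
Q(|F(Y)-\mathbb E_QF(Y)|>t)\le2e^{-ct^2/\omega}. \tag{6}
$$
To see this, write $X=X^0+\sqrt{c_0}\,\xi$, with $\xi$ standard Gaussian and independent of $X^0$. Given $X^0$, the blocks of $Y$ are independent and bounded. By the convex distance inequality of Talagrand (1995), $F(Y)$ is then sub-Gaussian around its conditional mean, with a bounded constant. The derivative of this conditional mean along a unit vector $v$ is
$$
c_0^{-1/2}\operatorname{Cov}(F(Y),v^t\xi\mid X^0),
$$
which is bounded. Gaussian concentration for $X^0$ now gives (6).

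Adamczak (2015) proved that a vector satisfying (6) satisfies the Hanson–Wright inequality. With $\bar Y=Y-\mathbb E_QY$, it states that for every matrix $W$,
$$
Q(|\bar Y^tW\bar Y-\mathbb E_Q\bar Y^tW\bar Y|>t)\le2\exp\Big\{-c\min\Big(\frac{t^2}{\omega^2|W|^2},\frac t{\omega\|W\|}\Big)\Big\}. \tag{7}
$$
Under $\mathbb P^*$, (6) and (7) hold with $\omega$ replaced by a constant.

*Step 3: the test.* Let $\delta=\mathbb E_QY$, and let $W$ be $\operatorname{Cov}_Q(Y)$ with its diagonal blocks set to zero. By (6), $\|W\|\le C\omega$.

By (4), the means and the diagonal blocks contribute at most $C|\delta|^2$ to $\Delta^2$. Also, at most $C|\delta|^2$ individuals have a marginal parameter farther than $\delta_0$ from $\eta^*$. Each block row of $V$ has squared norm at most $\omega\operatorname{tr}V_{ii}\le C\omega$. Using (5) for the other pairs, we obtain
$$
\Delta^2\le C(|W|^2+\omega|\delta|^2).
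$$

Fix a small constant $c_1$. If $\omega|\delta|^2\ge c_1|W|^2$, then $|\delta|^2\ge c\Delta^2/\omega$. We reject when $\delta^tY>|\delta|^2/2$, and both bounds follow from (6).

Otherwise $|W|^2\ge c\Delta^2$, and we reject when $Y^tWY>|W|^2/2$. This form is centered under $\mathbb P^*$, so (7) gives the first bound. Under $Q$, write
$$
Y^tWY=\bar Y^tW\bar Y+2\delta^tW\bar Y+\delta^tW\delta .
$$
The first term has mean $|W|^2$. The last is at most $|W|^2/8$ in absolute value if $c_1$ is small. The middle term is sub-Gaussian, with variance factor $C\omega^3|\delta|^2\le C\omega^2|W|^2$. Applying (6) and (7) with $t=|W|^2/8$ gives the second bound. ∎

#### Localization of the likelihood

**Lemma 3.** *As $M\to\infty$, uniformly in $N$ and in the correlation matrix $K$,*
$$
\mathbb P^*\Big(\sup\{L(\theta):\theta\in\Theta,\ |h|>M\text{ or }s|\Lambda|>\sqrt M\}\ge1\Big)\longrightarrow0 .
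$$

*Proof.* The set is covered by shells of two kinds, with $R\ge\sqrt M$ a power of two:
$$
\text{(I)}\quad R/2<|h|\le R,\ \ s|\Lambda|\le\sqrt R;\qquad\quad\text{(II)}\quad R/2<s|\Lambda|\le R,\ \ |h|\le R^2 .
$$
For any event $E$, the probability that $\sup L\ge1$ on a shell is at most
$$
\mathbb P^*(E^c)+\mathbb E^*\Big[\mathbb 1_E\sup_{\rm shell}L\Big]. \tag{8}
$$
It suffices to bound (8) by quantities that are summable over $R$.

On a shell (I) we have $\Delta\ge cR$. Since $\|K\|\le1+s$, we may take $\omega=C\sqrt R$. Cover the shell by at most $R^C$ cells, and choose a point of the shell in each. Let $E$ be the event that all the corresponding tests of Lemma 2 accept. By (3) and Lemma 1, (8) is at most $R^Ce^{-cR}$.

Now fix a nonempty shell (II) with $R$ large. Put $u=\log R$ and $\lambda=R/s\le2\bar\lambda$.

*Step 1: the leading eigenvectors.* Write $K=\sum_l\kappa_lv_lv_l^t$, with decreasing eigenvalues and orthonormal $v_l$. Define
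$$
x_l=\lambda\kappa_l,\qquad K_k=\sum_{l>k}\kappa_lv_lv_l^t,\qquad\bar\kappa_k=\frac{\operatorname{tr}K_k}N\le1,\qquad R_k=\lambda|K_k-\bar\kappa_kI| .
$$
Then $R_0=R$ and $x_1\le CR$. Let $j\ge0$ be the first index such that
$$
R_j\ge ux_{j+1}\qquad\text{or}\qquad x_{j+1}\le\max(1,8\bar\lambda).
$$
For $k<j$ we have $\kappa_{k+1}\ge4$ and $x_{k+1}\ge1$. Since $\bar\kappa_{k+1}I$ is the multiple of $I$ closest to $K_{k+1}$,
$$
R_{k+1}^2\le R_k^2-\lambda^2\kappa_{k+1}(\kappa_{k+1}-2\bar\kappa_k)\le R_k^2-\tfrac12x_{k+1}^2\le\Big(1-\frac1{2u^2}\Big)R_k^2 .
$$
The same inequalities show that $R_k^2\ge1/2$ for $k<j$. Therefore $j\le Cu^3$.

For $k\le j$, the law with parameter $\theta$ is the mixture of the admissible laws
$$
Q^{(k)}_{\theta,b}=\mathcal N\Big(\mathbf 1\otimes m+\sum_{l\le k}v_l\otimes b_l,\ \ I\otimes(\Omega-\Lambda)+K_k\otimes\Lambda\Big)
$$
over independent $b_l\sim\mathcal N(0,\kappa_l\Lambda)$. Call $b$ *moderate* if $|b_l|^2\le u^2x_l$ for all its components. This fails with probability at most $Ce^{-cu^2}$.

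*Step 2: the event $E$.* Put $t=\max(u^4,ux_{j+1})$. Consider the laws $Q^{(j)}_{\theta,b}$ with $\theta$ in the shell, $b$ moderate and $\Delta\ge t/2$. They lie in a ball of radius $R^3$ in an affine space of dimension at most $C(j+1)$. Hence they contain an $\epsilon_0$-net with at most $e^{Cu^4}$ points.

Let $E$ be the event that the tests of Lemma 2 accept at all points of this net. Here $\omega=C(1+x_{j+1})\le Ct/u$, so $t^2/\omega\ge cu^5$ and $t^2/\omega^2\ge cu^2$. With Lemma 1(a), this gives, for $\theta$ in the shell and $b$ moderate,
$$
\mathbb P^*(E^c)\le Ce^{-cu^5},\qquad Q^{(j)}_{\theta,b}(E)\le Ce^{-cu^2}\quad\text{whenever }\Delta(Q^{(j)}_{\theta,b})\ge t/2. \tag{9}
$$

*Step 3: a covering of bounded dimension.* Put $d=D+2D^2$ and $n=\min(j,2d+1)$. The laws $Q^{(n)}_{\theta,b}$ have means in $\operatorname{span}(\mathbf 1,v_1,\dots,v_n)\otimes\mathbb R^D$, and covariances of the form $I\otimes B+K_n\otimes B'$. Partition this space into cells. Its dimension is bounded.

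Each $b_l$ has variance at least $cx_l$ in some direction. So, for every $\theta$ in the shell, $Q^{(n)}_{\theta,b}$ falls in a given cell with probability at most
$$
\pi=C\prod_{l\le n}x_l^{-1/2}.
$$
Now $L(\theta)$ is the average of $L(Q^{(n)}_{\theta,b})$ over $b$. We split this average according to the cell and to whether $b$ is moderate.

Consider first the $b$ that are not moderate. Only $R^C$ covariance cells occur. The cells with $|\mu-\mu^*|\le R^3$ number at most $R^C$, and each receives weight at most $Ce^{-cu^2}$. A cell at distance $\rho>R^3$ receives weight at most $Ce^{-c\rho^2/R}$. These bounds are uniform in $\theta$. By (3) and Lemma 1(b), the contribution to (8) is at most $R^Ce^{-cu^2}$.

The moderate $b$ reach at most $R^C$ cells. In each such cell $\mathsf c$, choose a law $Q_{\mathsf c}=Q^{(n)}_{\theta,b}$ with $\theta$ in the shell and $b$ moderate. Their contribution to (8) is at most
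$$
C\pi\sum_{\mathsf c}Q_{\mathsf c}(E)^{1/4}. \tag{10}
$$
Call $\mathsf c$ *critical* if its chosen $b$ has a moderate extension $(b_1,\dots,b_j)$ with $\Delta(Q^{(j)}_{\theta,b})<t/2$. For the other cells, averaging (9) over $b_{n+1},\dots,b_j$ gives $Q_{\mathsf c}(E)\le Ce^{-cu^2}$. They contribute at most $R^Ce^{-cu^2}$ to (10).

*Step 4: counting the critical cells.* The matrix $K_j-\bar\kappa_jI$ is orthogonal to $I$. Hence $\Delta(Q^{(j)}_{\theta,b})\ge R_j/2$ on the shell. If $R_j\ge u^4$, the definition of $j$ gives $R_j\ge t$, and there is no critical cell.

Suppose then that $R_j<u^4$. In this case $t=u^4$ and $j\ge1$, and so $x_1>R/u$. Let $\mathcal N(\mu,V)$ be the law $Q^{(j)}_{\theta,b}$ attached to a critical cell. Since $\sum_l\kappa_lv_{li}^2=K_{ii}=1$, the Cauchy–Schwarz inequality gives
$$
\Big|\sum_{l\le j}v_{li}b_l\Big|^2\le\sum_{l\le j}\frac{|b_l|^2}{\kappa_l}\le ju^2\lambda\le Cu^5 .
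$$
Thus $|\mu_i-m^*|^2\le Cu^5$ for every $i$. As $\Delta\le u^4$, we obtain
$$
|\mu-\mu^*|\le Cu^7,\qquad|V-V^*|\le u^4 .
$$

Put $a=1$ if $n=j$, and $a=x_{n+1}\ge1$ otherwise. Passing from this law to $Q_{\mathsf c}$ changes the mean by $\sum_{n<l\le j}v_l\otimes b_l$. This vector is orthogonal to $v_1,\dots,v_n$ and has norm at most $u\sqrt{ja}$. The covariance changes by at most $a\sqrt j$.

Consequently, relative to the null law, the $nD$ coordinates of $Q_{\mathsf c}$ along $v_1,\dots,v_n$ are at most $Cu^7$. Its remaining coordinates, of which there are at most $d$, are at most $Cu^7a$. There are therefore at most $u^Ca^d$ critical cells.

If $n<j$, then $n=2d+1$ and $x_2,\dots,x_n\ge a$. If $n=j$, then $a=1$ and $x_2,\dots,x_n\ge1$. In both cases the critical cells contribute to (10) at most
$$
u^Ca^d\prod_{l\le n}x_l^{-1/2}\le u^Cx_1^{-1/2}\le u^{C+1}R^{-1/2}.
$$
All the bounds obtained are summable over the powers of two. ∎

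#### Local expansion of the likelihood

For $b\in\mathbb R^r$, $H\succeq0$ and $N$ large, define
$$
\ell_N(b,H;z)=\log\frac{d\mathcal N(\mathbf 1\otimes b/\sqrt N,\ I+A\otimes H/s)}{d\mathcal N(0,I)}(z).
$$
Since $A\succeq-I$, this covariance is at least $I/2$ for large $N$. Let $S_i$ be the score of $P_\eta$ at $\eta^*$, evaluated at $y_i$. Let $S_i^{(1)}$ be its coordinates for $\beta_1,\dots,\beta_r$, and put $Z_i=(U^t)^{-1}S_i^{(1)}$.

We say that two tight sequences of random vectors *merge* if the differences between their expectations of bounded continuous functions tend to zero.

**Lemma 4.** *There are a linear bijection $h\mapsto(b,w)$, with $b\in\mathbb R^r$, and tight random vectors $W_N$ with the following properties. For fixed $h$ and $\Lambda=\Lambda_0/s$, under $\mathbb P^*$,*
$$
\log L(\theta)=\ell_N(b,U\Lambda_0U^t;Z)+w^tW_N-|w|^2/2+o_P(1),
$$
*and $L(\theta)$ is uniformly integrable. The finite-dimensional laws of $\ell_N(\cdot,\cdot;Z)$ merge with those obtained when $Z$ is standard Gaussian.*

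*Proof. Step 1: a Gaussian functional.* Let $M$ be a positive definite matrix of the same size as $\mathcal J$. Regard $\Lambda$ as a matrix of that size, supported on the block of $\beta_1,\dots,\beta_r$. Define
$$
F_M=\frac{d\mathcal N(\mathbf 1\otimes Mh/\sqrt N,\ I\otimes M+A\otimes M\Lambda M)}{d\mathcal N(0,I\otimes M)} .
$$
Split each argument $t_i$ into $t_i^{(1)}$ and the residual $t_i^{(2)}-M_{21}M_{11}^{-1}t_i^{(1)}$. Under both laws the residuals are independent of the first blocks, and only their mean changes. For $M=\mathcal J$ this gives exactly
$$
\log F_{\mathcal J}(S)=\ell_N(b,U\Lambda_0U^t;Z)+w^tW_N-|w|^2/2 . \tag{11}
$$
Here $b=(U^t)^{-1}(\mathcal Jh)^{(1)}$, $w=(\mathcal J_{22}-\mathcal J_{21}\mathcal I^{-1}\mathcal J_{12})^{1/2}h^{(2)}$, and $W_N$ is the standardized sum of the residuals. The same factorization holds for any $M$.

*Step 2: invariance.* Put $\tilde A=A\otimes H/s$ and $P=I-(I+\tilde A)^{-1}$. The quadratic part of $\ell_N$ is $z^tPz/2$, and $|P|\le C$. Since
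$$
\sum_jA_{ij}^2\le(K^2)_{ii}\le\|K\|\le1+s,
$$
each block row of $\tilde A$ or $P$ has squared norm at most $C/s$.

As $A_{ii}=0$, we have $P_{ii}=-(\tilde A(I+\tilde A)^{-1}\tilde A)_{ii}$, and therefore $\sum_i|P_{ii}|^2\le C/s$. For i.i.d. inputs with four moments, the diagonal part of the form is thus its mean plus $o_P(1)$. The linear coefficients $(I-P)(\mathbf 1\otimes b)/\sqrt N$ have bounded norm and tend to zero uniformly. The constant terms are bounded, because $\operatorname{tr}P-\log\det(I+\tilde A)=O(|\tilde A|^2)$.

It follows that finitely many variables $\log F_M$, evaluated on centered i.i.d. vectors with four moments, jointly merge with their versions for Gaussian vectors of the same covariance. This is the Lindeberg argument of Rotar (1979). Once the diagonal is removed, each form is affine in the $i$-th input. Its coefficient has third absolute moment $O(\iota_i^{3/2})$, where $\sum_i\iota_i\le C$ and $\max_i\iota_i\to0$. Replacing the inputs one at a time changes the expectation of a smooth test function by $O(\sum_i\iota_i^{3/2})=o(1)$.

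*Step 3: the latent likelihood ratio.* Let $\tau_i$ be the score of $X_i$ for $\eta$, and let $\mathcal J_c$ be its covariance. Then $S_i=\mathbb E^*[\tau_i\mid y_i]$. We claim that
$$
\log(q_\theta/q^*)(X)=\log F_{\mathcal J_c}(\tau)+o_P(1). \tag{12}
$$
Let $\xi$ be $X$ whitened under the null law. Under $\theta$ it has a mean of bounded norm and covariance $I+A\otimes B_1/s+I\otimes B_2/\sqrt N$, for fixed matrices $B_1,B_2$. If $B_2=0$, (12) is an identity.

In general, put $\mathsf D=I\otimes B_2/\sqrt N$ and $P_1=I-(I+A\otimes B_1/s)^{-1}$. We have $|\mathsf D|=O(1)$, while $\|\mathsf D\|$ and $|P_1\mathsf D|$ are $O(N^{-1/2})$. Also $\operatorname{tr}(P_1\mathsf D)=O(N^{-1/2})$, because $\operatorname{tr}A=0$. Expand the inverse covariance and the log-determinant to second order in $\mathsf D$. This adds
$$
\tfrac12(\xi^t\mathsf D\xi-\operatorname{tr}\mathsf D)-\tfrac14|B_2|^2+o_P(1)
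$$
to the log-likelihood ratio. The mean and covariance scores of a Gaussian vector are uncorrelated, so the main term here is exactly the remaining part of $\log F_{\mathcal J_c}(\tau)$. This proves (12).

*Step 4: conditioning on the data.* Let $X'$ be a conditionally independent copy of $X$ given $y$, with scores $\tau_i'$. Put
$$
F=F_{\mathcal J}(S),\qquad\rho=(q_\theta/q^*)(X)/F,\qquad\rho'=(q_\theta/q^*)(X')/F .
$$
The triples $(\tau_i,\tau_i',S_i)$ are i.i.d. By Steps 2 and 3, $(\log\rho,\log\rho',\log F)$ merges with its Gaussian version, which we mark by tildes.

In that version, $\tilde\tau$ and $\tilde\tau'$ are conditionally i.i.d. given $\tilde S$. Moreover $\tilde S_i$ equals $\mathcal J\mathcal J_c^{-1}\tilde\tau_i$ plus independent noise. This map sends the two laws defining $F_{\mathcal J_c}$ to the two laws defining $F_{\mathcal J}$. Hence $\mathbb E[\tilde\rho\mid\tilde S]=1$. The densities $\tilde F$ and $\tilde F\tilde\rho$ are uniformly integrable, since their Kullback–Leibler divergences are bounded.

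For $k>1$,
$$
\mathbb E^*\big[(F\wedge1)(1-\mathbb E^*[\rho\wedge k\mid y])^2\big]=\mathbb E^*\big[(F\wedge1)(1-\rho\wedge k)(1-\rho'\wedge k)\big],
$$
and the right side differs from its Gaussian version by $o(1)$. In that version,
$$
1-\mathbb E[\tilde\rho\wedge k\mid\tilde S]=\mathbb E[(\tilde\rho-k)_+\mid\tilde S]\in[0,1].
$$
The Gaussian value is therefore at most $\mathbb E[\tilde F\tilde\rho\,\mathbb 1\{\tilde\rho>k\}]$. This tends to zero as $k\to\infty$, uniformly in large $N$.

Since $L(\theta)\ge F\,\mathbb E^*[\rho\wedge k\mid y]$ and $\log F$ is tight, we conclude that $(F-L(\theta))_+\to0$ in probability. Finally, $\mathbb E^*L(\theta)=1$ gives
$$
\mathbb E^*|L(\theta)-F\wedge k|=1-\mathbb E^*(F\wedge k)+2\,\mathbb E^*(F\wedge k-L(\theta))_+ .
$$
The right side tends to zero when $N\to\infty$ and then $k\to\infty$. Thus $L(\theta)$ is uniformly integrable and $L(\theta)-F\to0$ in probability. With (11), this proves the lemma. ∎

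#### Comparison with the linear model

Fix $\epsilon>0$. Both suprema in $LRT_N$ are at least one. By Lemma 3, with probability at least $1-\epsilon$ they are unchanged when $(h,\Lambda_0)$ is restricted to any sufficiently large bounded set. For large $N$, every point of such a set with $\Lambda_0\succeq0$ corresponds to a point of $\Theta$.

By Lemma 1(b), the expected Lipschitz constant of $L$ on such a set is bounded. We may therefore replace the set by a fine finite product grid in $(b,w,H)$ containing the origin. On this grid we apply Lemma 4, and the terms in $w$ cancel between the two maxima. Hence, with probability at least $1-3\epsilon$ for large $N$, $LRT_N$ is within $\epsilon$ of
$$
2\max_{b,H}\ell_N(b,H;Z)-2\max_b\ell_N(b,0;Z). \tag{13}
$$

The same argument applies to the reference model, where $Z$ is standard Gaussian, and one grid in $(b,H)$ can serve both models. By Lemma 4 the two versions of (13) merge. This proves the first assertion when $\Lambda_0=0$.

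The parameter (2) has $h=0$, so $\log L(\theta_N)=\ell_N(0,H;Z)+o_P(1)$. This variable merges with its counterpart in the reference model, jointly with (13). Since
$$
\mathbb E_{\theta_N}f(LRT_N)=\mathbb E^*[f(LRT_N)L(\theta_N)],
$$
uniform integrability gives the first assertion in general. It also gives contiguity, so the rates of the estimators follow from Lemma 3. ∎

### 6.2 Proof of Corollary 1

Put $G_N=(\sqrt2s)^{-1}\sum_{i,j}A_{ij}Z_iZ_j^t$. Now $\|\tilde A\|\to0$, $\operatorname{tr}\tilde A=0$ and $|\tilde A|=|H|$. A second order expansion gives, under $\mathbb P^*$,
$$
2\ell_N(b,H;Z)=\frac2{\sqrt N}\sum_ib^tZ_i-|b|^2+\sqrt2\operatorname{tr}(HG_N)-\tfrac12|H|^2+o_P(1).
$$
Insert this in (13), then enlarge and refine the grid. We obtain
$$
LRT_N=|(G_N)_+|^2+o_P(1). \tag{14}
$$

For Gaussian $Z$, the variable $\operatorname{tr}(HG_N)$ is a centered quadratic form with variance $|H|^2$, whose matrix tends to zero in operator norm. It is therefore asymptotically normal, for every symmetric $H$. The invariance argument of Lemma 4 gives $G_N\to G$ in law for the actual scores.

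Finally, $\log L(\theta_N)=\operatorname{tr}(HG_N)/\sqrt2-|H|^2/4+o_P(1)$. By Le Cam's third lemma, $G_N\to G+H/\sqrt2$ in law under $\theta_N$. ∎

### 6.3 Proof of Proposition 1

*Condition 2.2.* Suppose that $P_{\eta_n}\to P_{\eta^*}$, and pass to a subsequence along which $\sigma_n\to\sigma$. Dividing characteristic functions shows that the laws of $g(\varphi)$ under $\eta_n$ converge to a law $\nu$ with
$$
\nu*\mathcal N(0,\sigma^2I)=\nu^**\mathcal N(0,\sigma^{*2}I),
$$
where $\nu^*$ is the law of $g(\varphi)$ under $\eta^*$. If $\sigma\ne\sigma^*$, then $\nu$ or $\nu^*$ has full support. This is impossible because $g(\mathcal U)$ is not dense. So $\sigma=\sigma^*$ and $\nu=\nu^*$. The continuous mapping theorem, applied to $\psi$, shows that the Gaussian laws of $\varphi$ converge to $\mathcal N(\beta^*,\Gamma^*)$. Hence $\eta_n\to\eta^*$.

*Condition 2.3.* If $y_1$ and $y_2$ are independent, dividing characteristic functions shows that $g(\varphi_1)$ and $g(\varphi_2)$ are independent. Applying $\psi$, so are $\varphi_1$ and $\varphi_2$.

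*Condition 2.1.* Take a direction with zero information. Let $\tau(\varphi)$ be the corresponding score of $\varphi$, and let $t$ be the change in $\sigma^2$. Then
$$
\mathbb E^*[\tau(\varphi)F(g(\varphi))]+\frac t2\,\mathbb E^*[(\operatorname{tr}\nabla^2F)(g(\varphi))]=0 .
$$
This holds for $F(x)=e^{i\zeta^tx}$, and by Fourier inversion for all smooth compactly supported $F$.

Take $F(x)=\chi(x)|x-g(\psi(x))|^2$, where $\chi\ge0$ is a bump function with small support around a point of $g(\mathcal U)$. On $g(\mathcal U)$ we have $F=0$ and $\operatorname{tr}\nabla^2F=2\chi|I-\nabla(g\circ\psi)|^2$. The latter is positive where $\chi>0$, because $\nabla(g\circ\psi)$ has rank at most $p<J$. Hence $t=0$. Then $\mathbb E^*[\tau(\varphi)\mid g(\varphi)]=0$, so $\tau=0$ and the direction is zero.

*The logistic model.* Take $\mathcal U=\{\varphi_1\varphi_3\ne0\}$ and $x_1<x_2<x_3$. All coordinates of $g$ have the same sign, so its range is not dense. With $k=1/\varphi_3$,
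$$
\frac{1/g_1-1/g_2}{1/g_2-1/g_3}=\frac{\int_{x_1}^{x_2}e^{-kx}\,dx}{\int_{x_2}^{x_3}e^{-kx}\,dx}.
$$
The logarithm of the right side has a positive derivative in $k$, so $k$ is a smooth function of $g$. The relations $1/g_j=\varphi_1^{-1}+\varphi_1^{-1}e^{k\varphi_2}e^{-kx_j}$ for $j=1,2$ then determine $\varphi_1$ and $\varphi_2$ smoothly. These formulas define $\psi$ on an open set containing $g(\mathcal U)$. ∎

### 6.4 Proof of Proposition 2

*Level.* Under $H_0$ the $y_i$ are exchangeable. Permuting them has the same effect on $T_N$ as permuting $K$, so the test has level at most $\alpha$.

*Equivalence.* By contiguity we may work under $\mathbb P^*$. The derivatives in $\eta$ of the individual log-likelihood are polynomials in conditional expectations of polynomials in $X_i$. Their moments under $P_\eta$ are bounded near $\eta^*$, and so is the second moment of $dP_{\eta^*}/dP_\eta$. By the Cauchy–Schwarz and Sobolev inequalities, their suprema over a small ball have finite second moments under $P_{\eta^*}$.

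Lemma 3 shows that the null estimator is $\sqrt N$-consistent. By Taylor's formula, the centered array $(\hat S_i)$ therefore differs from $(S_i^{(1)})$ by a combination, with $O_P(1)$ coefficients, of finitely many columns $v$ of three types:

- $\mathbf 1/\sqrt N$;
- a centered square integrable function of $y_i$, divided by $\sqrt N$;
- a column of norm $o_P(1)$.

Let $x$ be a column of $(S_i^{(1)})$. For the first type, $v^tAx/s$ has standard deviation $O(\|A\|/s)$. For the second type it is centered, since $A_{ii}=0$, and has variance $O(1/N)$. For the third type it is $o_P(1)$, since $|Ax|=O_P(s)$. For any two of the correction columns, $v^tAv'/s=O_P(\|A\|/s)$.

The empirical covariance of the $\hat S_i$ tends to $\mathcal I$, and $T_N$ does not depend on the choice of whitening. Hence $T_N=|(G_N)_+|^2+o_P(1)$, and (14) gives $LRT_N-T_N\to0$.

*The permutation distribution.* Let $A'$ and $A''$ be independent uniform permutations of $A$. The approximation above applies to each of them. We expand a square according to coinciding indices, as in Mantel (1967):
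$$
\mathbb E\{\operatorname{tr}(A'A'')\}^2=\frac{2m_2^2}{(N)_2}+\frac{4m_3^2}{(N)_3}+\frac{m_4^2}{(N)_4}.
$$
Here $(N)_k$ is the falling factorial, and
$$
m_2=s^2,\qquad m_3=|A\mathbf 1|^2-s^2,\qquad m_4=(\mathbf 1^tA\mathbf 1)^2-4m_3-2m_2 .
$$
We have $m_2,|m_3|\le N\|A\|^2$ and $|m_4|\le7N^2\|A\|^2$. The expectation is therefore $O(\|A\|^4)=o(s^4)$.

So the correlation $\operatorname{tr}(A'A'')/s^2$ between the two permuted versions of $G_N$ tends to zero in probability. The central limit argument of Section 6.2, applied conditionally on the permutations, shows that they converge jointly to independent copies of $G$. Consequently, the permutation distribution function at any $x>0$ has mean tending to $\mathbb P(|G_+|^2\le x)$ and variance tending to zero.

This limit is continuous and strictly increasing on $(0,\infty)$, and its atom at zero has mass at most $1/2$. For $\alpha<1/2$ the permutation critical value therefore converges in probability to that of Corollary 1. The two tests then have the same limiting power. ∎
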